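\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\title{An Elementary Proof of the LMI Condition for\\ Data-driven Stabilization via Quantized Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Li and You gave a linear matrix inequality (LMI) for stabilizing, by logarithmically quantized feedback, all linear systems consistent with noisy data. Their setting has a single input, a known input matrix and a quadratic bound on the noise. In this paper, we prove their theorem from first principles and without its Slater condition. Sufficiency follows by completing squares, and necessity by counting dimensions and maximizing a ratio of two quadratic forms. As in the original proof, stabilization means that one gain and one matrix satisfy the bounded real inequality for all consistent systems. We show by a two-dimensional example that this meaning is essential: if only a common quadratic Lyapunov function is required, then the LMI is not necessary. For that weaker requirement, we give an exact condition with two multipliers.
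\end{abstract}

\section{Introduction}

A controller that acts over a digital channel must tolerate quantization, and a controller designed from noisy data must tolerate an uncertain model. \citet{zhao2022} treated the two effects together for single-input linear systems with a known input matrix. Their main theorem states that, under a Slater condition, the systems consistent with the data can be stabilized by a common logarithmically quantized controller exactly when a Linear Matrix Inequality (LMI) is feasible.

The original proof combines the sector bound method, the small-gain theorem, the bounded real lemma and a matrix S-lemma, linked by repeated Schur complements. Its core is the matrix S-lemma, which is derived from the classical S-lemma through several intermediate matrix versions and a limiting argument \citep{vanwaarde2022}.

In this paper, we give a short proof that quotes none of these results. We keep the LMI in its given form and evaluate it on vectors. Two identities then yield sufficiency, with an explicit decay rate for the quantized loop. Necessity takes two lemmas, each proved in a paragraph, and no Slater condition.

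The notion of stabilization needs care. It is not formally defined in \citet{zhao2022}, but the proof there uses a solution of the bounded real inequality that is common to all consistent systems. We prove the theorem in this sense. We also show that its ``only if'' part is false if one asks merely for a common quadratic Lyapunov function, and we give the correct LMI for that case.

\subsection{Related work}

\textbf{Quantized control.} \citet{elia2001} showed that the coarsest quantizer for quadratic stabilization of a known single-input system is logarithmic. \citet{fu2005} reduced this problem to $\mathcal{H}_\infty$ control by a sector bound, and Proposition~\ref{prop:single} below is a time-domain form of their result. Uncertain plants are studied by \citet{kang2015}, and other data-driven settings by \citet{miller2023} and \citet{li2026}. \citet{packard1990} showed that real and complex perturbations are no longer equivalent for quadratic stability once the uncertainty has block structure. Example~\ref{ex} is a gap of the same kind, which persists when the gain is free.

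\textbf{Direct data-driven control.} The shortest earlier routes to the theorem that we know of replace the lemma of \citet{vanwaarde2022} by a later result. \citet{bisoffi2022} parametrize the consistent systems as a matrix ellipsoid and apply Petersen's lemma, assuming data of full rank. \citet{vanwaarde2023} prove a strict matrix S-lemma that needs no Slater condition; see \citet{kaminaga2026} for an extension. Thus the possibility of dropping that condition is due to these works. The closest to ours is \citet{vanwaarde2023}, from which we take the plan of passing from matrices to vectors before seeking a multiplier. Our Lemma~\ref{lem:graph} is a special case of their Corollary~3.6, and our rank argument appears in their Theorem~3.2(b). Their route rests on a parametrization of the solutions of a quadratic matrix inequality by square roots and pseudoinverses, together with the classical S-lemma and Finsler's lemma. We replace the parametrization by a dimension count, and the two classical lemmas by one extremal argument.

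\textbf{Pairs of quadratic forms.} The statement of Lemma~\ref{lem:mult} is the classical strict S-lemma, which goes back to \citet{finsler1937} and Yakubovich; see the survey by \citet{polik2007}. Our proofs also draw on old ideas. The dimension count is standard for semidefinite subspaces \citep{gohberg2005}, extremal ratios are a familiar source of multipliers, and moving along a kernel vector to reach a quadric is used in trust-region methods \citep{more1983}.

\section{Problem formulation}

We work in the setting of \citet{zhao2022}. The plant is
\[
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x(k)\in\R^n,\quad u(k)\in\R,
\]
where $B\in\R^n$ is known and $A$ is not. Fix a density $\rho\in(0,1)$, let $\delta=(1-\rho)/(1+\rho)$, and take the levels $u_i=\rho^iu_0$, $i\in\mathbb{Z}$, with $u_0>0$. The logarithmic quantizer is the odd function $f$ with $f(v)=u_i$ for $u_i/(1+\delta)<v\le u_i/(1-\delta)$. We only use that $f(0)=0$ and
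\begin{equation}\label{eq:sector}
\{f(v)/v : v>0\}=\{f(v)/v : v<0\}=[1-\delta,\,1+\delta).
\end{equation}
The controller is $u=f(Kx)$ with $K\in\R^{1\times n}$.

A measured trajectory gives $X_-=[x(0)\ \cdots\ x(T-1)]$, $X_+=[x(1)\ \cdots\ x(T)]$ and $U=[u(0)\ \cdots\ u(T-1)]$. With $X_U=X_+-BU$, the unknown noise matrix is $W=X_U-AX_-$.

\begin{assum}\label{assum}
The noise satisfies $[I\ \ W]\,\Phi\,[I\ \ W]^\top\ge0$ for a known symmetric matrix
$\Phi=\left[\begin{smallmatrix}\Phi_{11}&\Phi_{12}\\ \Phi_{12}^\top&\Phi_{22}\end{smallmatrix}\right]$ with $\Phi_{22}<0$.
\end{assum}

For a symmetric matrix $M$ we write $M[z]=z^\top Mz$, and $M[p,q]$ when $z$ stacks $p$ and $q$. The matrices consistent with the data form the set
\[
\Sigma=\{A : N[p,A^\top p]\ge0\ \text{ for all } p\in\R^n\},\qquad
N=\begin{bmatrix}I&X_U\\0&-X_-\end{bmatrix}\Phi\begin{bmatrix}I&X_U\\0&-X_-\end{bmatrix}^\top .
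\]
This set contains the true state matrix, so it is nonempty. Whether $A\in\Sigma$ depends only on $AX_-$.

\begin{definition}\label{def}
A pair $(K,P)$ with $P>0$ is a \emph{certificate} for $A$ if it satisfies the bounded real inequality
\begin{equation}\label{eq:brl}
\delta^2B^\top PB<1,\qquad K^\top K+(A+BK)^\top(P^{-1}-\delta^2BB^\top)^{-1}(A+BK)<P .
\end{equation}
The set $\Sigma$ is \emph{stabilizable with density $\rho$} if one pair is a certificate for every $A\in\Sigma$.
\end{definition}

This is the property from which the necessity proof of \citet{zhao2022} starts. We do not take its link to stability for granted. With $V(x)=x^\top Px$, we will derive from it the contraction
\begin{equation}\label{eq:contract}
V\big(Ax+Bf(Kx)\big)\le\theta\,V(x)\quad\text{for all }x\in\R^n,
\end{equation}
with $\theta<1$, which makes the noise-free quantized loop globally exponentially stable. Two questions arise: which data make $\Sigma$ stabilizable, and does the answer change if we ask only for \eqref{eq:contract}? Sections~\ref{sec:main} and~\ref{sec:lyap} answer them in turn.

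\section{Sufficient and necessary condition for a common certificate}\label{sec:main}

This section contains the whole proof of the main theorem. We first express the problem through quadratic forms. Under the change of variables $Y=P^{-1}$, $X=KY$, let
\[
H_A=\begin{bmatrix}Y-\delta^2BB^\top&A+BK\\(A+BK)^\top&P-K^\top K\end{bmatrix},\qquad
L_\delta(Y,X)=\begin{bmatrix}Y-\delta^2BB^\top&0&BX&0\\0&0&Y&0\\X^\top B^\top&Y&Y&X^\top\\0&0&X&1\end{bmatrix}.
\]
We abbreviate the latter to $L$. By a Schur complement, \eqref{eq:brl} says that $H_A>0$. For all $p,x\in\R^n$ and $s,e\in\R$, and with $y=(A+BK)x+\delta Be$, expanding both sides gives
\begin{align}
L[p,A^\top p,Px,s]&=H_A[p,x]+(s+Kx)^2,\label{eq:id1}\\
H_A[p,x]+(e+\delta B^\top p)^2&=V(x)-V(y)+e^2-(Kx)^2+V(y+Yp).\label{eq:id2}
\end{align}

By \eqref{eq:id1}, a certificate for $A$ makes $L$ positive on the nonzero vectors $(p,q,r,s)$ with $q=A^\top p$. The first lemma identifies the pairs $(p,q)$ that occur as $A$ ranges over $\Sigma$.

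\begin{lemma}\label{lem:graph}
Suppose that $N[0,q]<0$ for all $q\ne0$. If $N[p,q]\ge0$, then $q=A^\top p$ for some $A\in\Sigma$.
\end{lemma}

\begin{proof}
Take $A_0\in\Sigma$, so that $N$ is nonnegative on the graph of $A_0^\top$. If $z=(p,q)$ lies on this graph, we are done. Otherwise, choose an $(n-1)$-dimensional subspace $\mathcal{S}$ of the graph on which the linear function $\eta\mapsto\eta^\top Nz$ vanishes. Then $N[\eta+tz]=N[\eta]+t^2N[z]\ge0$ on the $n$-dimensional space $\mathcal{S}\oplus\R z$. This space therefore contains no vector $(0,q')$ with $q'\neq0$, so it is the graph of a matrix $A^\top$. It contains $z$, and $A\in\Sigma$ because $N$ is nonnegative on it.
\end{proof}

The second lemma produces the multiplier.

\begin{lemma}\label{lem:mult}
Let $M$ and $S$ be symmetric matrices such that $M[z]>0$ whenever $z\ne0$ and $S[z]\ge0$. Then $M-\alpha S>0$ for some $\alpha\ge0$.
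\end{lemma}

\begin{proof}
By compactness of the unit sphere, the hypothesis survives when we replace $M$ by $M-\varepsilon I$ for a small $\varepsilon>0$. So it is enough to find $\alpha\ge0$ with $G=M-\alpha S\ge0$. If $M>0$, take $\alpha=0$. Otherwise, $S$ is negative on the nonempty compact set $\{z:\|z\|=1,\ M[z]\le0\}$. Let $\alpha\ge0$ be the maximum of $M[z]/S[z]$ on this set, attained at $v$.

If $S[z]<0$, then $G[z]\ge0$: this follows from maximality when $M[z]\le0$, and from $\alpha\ge0$ when $M[z]>0$. As $S[v]<0$ and $G[v]=0$, the vector $v$ is a local minimizer of $G[\cdot]$, and hence $Gv=0$. If $S[z]\ge0$, then $S[z+tv]=0$ for some $t$, since $S[z+tv]\to-\infty$ as $t\to\infty$. Thus $G[z]=G[z+tv]=M[z+tv]\ge0$.
\end{proof}

Let $\hat N=\diag(N,0,0)$ and $E=\diag(I,0,0,0)$ be partitioned like $L$. The following is the main theorem of \citet{zhao2022}, with the Slater condition removed and a decay rate added.

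\begin{theorem}\label{thm}
Under Assumption~\ref{assum}, $\Sigma$ is stabilizable with density $\rho$ in the sense of Definition~\ref{def} if and only if there are $Y>0$, $X$, $\alpha\ge0$ and $\beta>0$ such that
\begin{equation}\label{eq:lmi}
L_\delta(Y,X)-\beta E-\alpha\hat N\ge0,\qquad \begin{bmatrix}Y&X^\top\\X&1\end{bmatrix}>0 .
\end{equation}
For any solution, $K=XY^{-1}$ and $P=Y^{-1}$ form a certificate for every $A\in\Sigma$, and the controller $u=f(Kx)$ satisfies \eqref{eq:contract} for every $A\in\Sigma$ with $\theta=1/(1+\beta\lambda_{\min}(P))$.
\end{theorem}

\begin{proof}
For the ``if'' part, let \eqref{eq:lmi} hold and let $A\in\Sigma$. Evaluating the first inequality at $(p,A^\top p,Px,-Kx)$ and using \eqref{eq:id1}, we get
\[
H_A[p,x]\ge\beta\|p\|^2+\alpha N[p,A^\top p]\ge\beta\|p\|^2 .
\]
The second inequality gives $H_A[0,x]=L[0,0,Px,-Kx]>0$ for $x\ne0$. Hence $H_A>0$. By \eqref{eq:sector}, the next state $y=Ax+Bf(Kx)$ equals $(A+BK)x+\delta Be$ for some $e$ with $|e|\le|Kx|$. Taking $p=-Py$ in \eqref{eq:id2} yields
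\begin{equation}\label{eq:decay}
V(x)-V(y)\ge H_A[p,x].
\end{equation}
The right side is at least $\beta\|Py\|^2\ge\beta\lambda_{\min}(P)V(y)$, which proves \eqref{eq:contract}.

For the ``only if'' part, let $H_A>0$ for all $A\in\Sigma$, and fix $A_0\in\Sigma$. Suppose that $X_-^\top q=0$ for some $q\ne0$. Then $A=A_0-tqq^\top$ lies in $\Sigma$ for every $t$, whereas $H_A[q,q]=H_{A_0}[q,q]-2t\|q\|^4$ is negative for large $t$. This contradiction shows that $N[0,q]=\Phi_{22}[X_-^\top q]<0$ for all $q\neq0$.

Now let $z=(p,q,r,s)\ne0$ satisfy $\hat N[z]\ge0$. Lemma~\ref{lem:graph} gives $q=A^\top p$ with $A\in\Sigma$, so $(p,r,s)\neq0$, and \eqref{eq:id1} gives
\[
L[z]=H_A[p,Yr]+(s+Xr)^2>0 .
\]
By Lemma~\ref{lem:mult}, $L-\alpha\hat N>0$ for some $\alpha\ge0$. The first inequality in \eqref{eq:lmi} follows for small $\beta>0$, and the matrix in the second is a principal submatrix of $L-\alpha\hat N$.
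\end{proof}

Along the way, the proof shows that stabilizability forces $\operatorname{rank}X_-=n$, which is the rank condition of \citet{zhao2022}.

\section{Stabilization with a common Lyapunov function}\label{sec:lyap}

We now compare Definition~\ref{def} with the contraction \eqref{eq:contract} itself. Nothing in this section is needed for Theorem~\ref{thm}.

Following \citet{fu2005}, we note that \eqref{eq:contract} is equivalent to
\begin{equation}\label{eq:gains}
V\big((A+gBK)x\big)\le\theta\,V(x)\quad\text{for all }x\in\R^n\text{ and }g\in[1-\delta,1+\delta].
\end{equation}
Indeed, \eqref{eq:gains} implies \eqref{eq:contract} by \eqref{eq:sector}. Conversely, if $Kx\neq0$, apply \eqref{eq:contract} to $tx$ with $t>0$ and divide by $t^2$. By \eqref{eq:sector}, this gives every $g\in[1-\delta,1+\delta)$, and continuity gives $g=1+\delta$. If $Kx=0$, the two inequalities coincide. For a single plant, the two notions of stabilization therefore agree up to the scale of $P$, as we show next.

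\begin{proposition}\label{prop:single}
Fix $A$, $K$ and $P>0$. Then \eqref{eq:contract} holds for some $\theta<1$ if and only if $(K,P/\tau)$ is a certificate for $A$ for some $\tau>0$.
\end{proposition}

\begin{proof}
Scaling $P$ does not affect \eqref{eq:contract}. For the ``if'' part we may thus assume $H_A>0$, and \eqref{eq:decay} gives $V(x)-V(y)\ge\lambda_{\min}(H_A)\|x\|^2$, as required.

For the ``only if'' part, let $y=(A+BK)x+\delta Be$. By \eqref{eq:gains}, $V(x)-V(y)>0$ whenever $(x,e)\ne0$ and $(Kx)^2-e^2\ge0$. Lemma~\ref{lem:mult} gives $\tau\ge0$ such that $V(x)-V(y)+\tau(e^2-(Kx)^2)$ is positive definite in $(x,e)$, and setting $x=0$ shows that $\tau>0$. Replace $P$ by $P/\tau$ and take $e=-\delta B^\top p$ in \eqref{eq:id2}. Then $H_A[p,x]\ge0$, with equality only if $x=0$, $e=0$ and $y+Yp=0$, which forces $p=0$.
\end{proof}

Definition~\ref{def} thus asks for a common Lyapunov function together with a scale $\tau$ that does not depend on $A$. The following example shows that the second demand is a real restriction, even under the Slater condition and even though $K$ and $P$ are free.

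\begin{example}\label{ex}
Let $n=T=2$, $\delta=0.98$ (so $\rho=1/99$), $h=0.8811$, and
\[
A_0=\begin{bmatrix}0.12&0\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0.12\\-0.5\end{bmatrix},\quad
\Phi_{11}=\diag(h^2,10^{-10}),\quad\Phi_{12}=0,\quad\Phi_{22}=-\diag(1,4).
\]
Run the plant $A_0$ without noise from $x(0)=e_1=(1,0)$ with $u(0)=-1$ and $u(1)=0$. Then $X_-=\diag(1,0.5)$ and $X_U=A_0X_-$, so
\[
N[p,q]=\Phi_{11}[p]-\|q-A_0^\top p\|^2,\qquad\Sigma=\{A_0+D:DD^\top\le\Phi_{11}\}.
\]
The Slater condition holds, since $N[p,A_0^\top p]>0$ for all $p\ne0$.

\emph{A common Lyapunov function exists.} Take $K=[-0.5\ \ 0]$ and $V(x)=x_1^2+0.9x_2^2$. Then $f(Kx)=-mx_1$ with $m\in[0.01,0.99]$. Put $a=0.12(1-m)$. The rows $D_1,D_2$ of $D$ have norms at most $h$ and $10^{-5}$, and the next state is $y=\bar y+(0,D_2x)$ with $\bar y=(ax_1+D_1x,\ 0.5mx_1)$. By the Cauchy--Schwarz inequality, $\bar y_1^2\le(a+h)(ax_1^2+h\|x\|^2)$, so
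\[
V(\bar y)\le\big((a+h)^2+0.225m^2\big)x_1^2+h(a+h)x_2^2 .
\]
The coefficient of $x_1^2$ is convex in $m$. Its values at the endpoints are $0.9999^2+0.0000225$ and $0.8823^2+0.2205225$, both below $0.9999$. The coefficient of $x_2^2$ is below $0.89$. Hence $V(\bar y)\le0.9999V(x)$, and the triangle inequality gives
\[
\sqrt{V(y)}\le\big(\sqrt{0.9999}+10^{-5}\big)\sqrt{V(x)}\le0.99996\sqrt{V(x)}\quad\text{for all }A\in\Sigma .
\]

\emph{The LMI is infeasible.} A solution of \eqref{eq:lmi} would satisfy $L[z]\ge\alpha\hat N[z]$ for all $z$. At $z=(e_1,e_1,-e_1,-0.12)$, the terms in $Y$ and $X$ cancel and leave
\[
0.12^2(1-\delta^2)\ge\alpha(h^2-0.88^2),\qquad\text{so}\qquad\alpha<0.295 .
\]
Let $c=(1,-1)$, for which $B^\top c=0.62$. Adding the inequalities at $z=(c,A_0^\top c,0,0)$ and $z=(0,c,-c,0)$ cancels $Y$ again and leaves
\[
-0.62^2\delta^2\ge\alpha(h^2+10^{-10}-2),\qquad\text{so}\qquad\alpha>0.301 .
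\]
The two bounds contradict each other.
\end{example}

Hence \eqref{eq:lmi} is not necessary for a common quadratic Lyapunov function, nor for any weaker property, such as stability of every closed loop under a common gain. An exact condition is obtained by giving each edge of the sector its own multiplier.

\begin{proposition}\label{prop:two}
Under Assumption~\ref{assum}, there are $K$, $P>0$ and $\theta<1$ such that \eqref{eq:contract} holds for all $A\in\Sigma$ if and only if there are $Y>0$, $X$, $\alpha_+,\alpha_-\ge0$ and $\beta>0$ with
\begin{equation}\label{eq:two}
L_0\big(Y,(1\pm\delta)X\big)-\beta E-\alpha_\pm\hat N\ge0\quad\text{for both signs}.
\end{equation}
In that case one may take $K=XY^{-1}$ and $P=Y^{-1}$.
\end{proposition}

\begin{proof}
Let $K_\pm=(1\pm\delta)K$. The left side of \eqref{eq:gains} is convex in $g$, so \eqref{eq:contract} is equivalent to
\begin{equation}\label{eq:edges}
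(A+BK_\pm)^\top P(A+BK_\pm)\le\theta P\quad\text{for both signs}.
\end{equation}
The proof of Theorem~\ref{thm} remains valid when $\delta$ is replaced by $0$ and $f$ by the identity, and it does not alter $K$ or $P$. We apply it in this form to the gains $K_\pm$.

If \eqref{eq:two} holds, then the decay estimate, which uses only the first inequality in \eqref{eq:lmi}, gives \eqref{eq:edges} on $\Sigma$ with $\theta=1/(1+\beta\lambda_{\min}(P))$. Conversely, let \eqref{eq:edges} hold on $\Sigma$, and scale $P$ so that $(1-\theta)P>K_\pm^\top K_\pm$. Then both pairs $(K_\pm,P)$ satisfy \eqref{eq:brl} on $\Sigma$ with $0$ in place of $\delta$. The ``only if'' part supplies $\alpha_\pm$, and we take the smaller of the two values of $\beta$.
\end{proof}

\section{Conclusion}

For single-input systems with a known input matrix and a quadratic noise bound, we have proved the LMI condition of \citet{zhao2022} using two identities, a dimension count and an extremal ratio. The LMI characterizes a common solution of the bounded real inequality, with no Slater condition. It is sufficient but not necessary for a common quadratic Lyapunov function of the quantized loop, which is characterized by \eqref{eq:two} instead.

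It would be of interest to bound the gap between the coarsest densities allowed by \eqref{eq:lmi} and \eqref{eq:two}, and to find conditions on the data under which the two coincide.

\end{document}
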